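# Deadline Tightening for Dual-Criticality Tasks on One Processor: Optimal for Demand Curves, Hard to Analyze Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to schedule dual-criticality tasks on one preemptive processor is to run EDF with tightened high-criticality deadlines until an overrun occurs. We determine exactly what this strategy can achieve from demand bounds. Let $\alpha$, $\beta$ and $\delta$ bound the low-criticality demand, the normal high-criticality demand and the overrun demand. All workloads within these bounds can be scheduled online if and only if $\alpha(x)+\beta(y)\le\max\{x,\,y-\delta(y)\}$ for all $x,y\ge0$. In that case EDF with one explicit tightening rule schedules all of them.

For sporadic tasks with arbitrary deadlines, this gives a sufficient test that dominates every sound test monotone in the three functions. It also lowers the speed-up bound of deadline tightening from $1.866$ to the optimal value $(1+\sqrt5)/2$. For constrained deadlines a closed formula attains that value. Finally, we show that exact analysis of given tightened deadlines is strongly coNP-hard. This holds for each fixed rational scaling factor, even with implicit deadlines, two high-criticality tasks and utilizations bounded away from 1.

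## I. Introduction

In Vestal's model [1], a high-criticality task has two estimates of its worst-case execution time (WCET). Every deadline matters while jobs respect the smaller estimates. After an overrun, only high-criticality deadlines matter. The scheduler must therefore divide the processor before it knows which requirement will apply.

Without criticalities, the theory for one processor rests on a single theorem: a demand bound function can be served if and only if it never exceeds the interval length, and Earliest Deadline First (EDF) then serves it [3]. Demand-based methods for two criticality levels combine a sufficient test with a heuristic search for tightened deadlines [2], [10]. To our knowledge, no counterpart of that theorem has been available for them.

Easwaran [2] proposed three properties by which to judge such methods:

- **P1:** scheduling decisions are cheap at run time.
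- **P2:** there is an efficient test that is exact or, failing that, tight.
- **P3:** many feasible systems are accepted.

We study P3 analytically, through speed-up bounds. Write $\varphi=(1+\sqrt5)/2\approx1.618$. No online algorithm has a speed-up bound below $\varphi$ [4]. The table summarizes the position for tasks whose deadlines need not equal their periods.

| Algorithm | Run-time complexity | Speed-up bound |
|---|---|---|
| OCBP and its successors [5]–[7] | pseudo-polynomial, later quadratic and linear | $\varphi$ |
| EDF-VD [9] | logarithmic | $1+\sqrt3/2\approx1.866$ |
| GREEDY [10], ECDF [2] | logarithmic | none known to us |
| This paper | logarithmic | $\varphi$ |

The OCBP family reaches $\varphi$ by maintaining job priorities at run time. EDF-VD multiplies all high-criticality deadlines by one factor. It is speed-up optimal for implicit deadlines [8], but leaves a gap otherwise. Ekberg and Yi [10] tuned each deadline separately. Easwaran [2] improved their test by bounding the demand before and after the overrun together, and left arbitrary deadlines open. Further sufficient tests of this kind appear in [11], [12].

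As for exactness, Agrawal and Baruah [13] proved that deciding whether *some* correct scheduler exists is strongly NP-hard. Picard et al. [14] analyze a *given* scheduler exactly by state-space exploration, and suggest that this problem might be hard as well.

**Contributions.** All results concern two criticality levels and one preemptive processor.

1. We characterize the demand bounds under which every workload is schedulable online, and show that EDF with static tightened deadlines serves all such bounds (Theorem 1). For an individual sporadic system the criterion is sufficient but not necessary. It is the largest sound test that is monotone in demand (Corollary 1).
2. The resulting strategy has speed-up bound $\varphi$ for arbitrary deadlines (Theorem 2). For constrained deadlines a closed formula achieves the same bound (Theorem 3). A common scaling factor cannot beat $1+\sqrt3/2$, however it is chosen (Proposition 1).
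3. Unless P = NP, no pseudo-polynomial test is exact for given tightened deadlines, even with implicit deadlines, two high-criticality tasks and bounded utilization (Theorem 4). The exact form of P2 is thus unattainable for tests that take the tightened deadlines as input.

## II. System Model

A task is $\tau_i=(T_i,D_i,L_i,\{C_i^L,C_i^H\})$, with minimum separation $T_i$, relative deadline $D_i$, criticality $L_i\in\{LC,HC\}$ and WCETs $0<C_i^L\le C_i^H$. For $LC$ tasks, $C_i^H=C_i^L$. Deadlines are *implicit* if $D_i=T_i$ and *constrained* if $D_i\le T_i$. Unless stated otherwise they are arbitrary.

We also consider job sets that do not come from tasks. A job $j$ has a release time $r_j\ge0$, a deadline $d_j>r_j$, a criticality and WCETs as above. Only finitely many jobs are released in any bounded interval. For a set $X$ of jobs, put
$$C^L(X)=\sum_{j\in X}C_j^L,\qquad \Delta(X)=\sum_{j\in X}(C_j^H-C_j^L).$$

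A job needs at most $C_j^H$ units of execution. An *online* algorithm learns the actual amount only when the job finishes. The system *switches* at the first instant $t_1$ at which an $HC$ job has received $C_j^L$ without finishing. If this never happens, $t_1=\infty$. A run is *correct* if it meets all $HC$ deadlines, and all $LC$ deadlines up to $t_1$. An algorithm *schedules* a workload if all its runs are correct.

**Scheduling strategy.** A *tightening map* is a nondecreasing function $V$ with $0\le V(y)\le y$. An $HC$ job gets the tightened deadline $v_j=r_j+V(d_j-r_j)$, and an $LC$ job gets $v_j=d_j$. Before the switch, EDF orders jobs by $v_j$. After it, $LC$ jobs are dropped and EDF orders the others by $d_j$. Ties are broken by any fixed total order on jobs. For tasks, this is the scheduler of [2], [10] with $D_i^L=V(D_i)$.

**Demand.** Let $n_i(t)=\max\{0,\lfloor (t-D_i)/T_i\rfloor+1\}$. The demand curves of a task system are
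$$\alpha(t)=\sum_{L_i=LC}n_i(t)C_i^L,\quad \beta(t)=\sum_{L_i=HC}n_i(t)C_i^L,\quad \delta(t)=\sum_{L_i=HC}n_i(t)(C_i^H-C_i^L).$$

More generally, a *demand triple* consists of nondecreasing functions $\alpha,\beta,\delta:[0,\infty)\to[0,\infty)$ that vanish at $0$, with $\delta(t)=0$ whenever $\beta(t)=0$. A job set *conforms* to the triple if, among the jobs released and due within any interval of length $t$:

- the $LC$ jobs have $C^L\le\alpha(t)$;
- the $HC$ jobs have $C^L\le\beta(t)$ and $\Delta\le\delta(t)$.

The jobs of a task system conform to its curves.

**Speed-up.** The two *loads* are
$$\ell_L=\sup_{t>0}\frac{\alpha(t)+\beta(t)}{t},\qquad \ell_H=\sup_{t>0}\frac{\beta(t)+\delta(t)}{t}.$$
An algorithm has *speed-up bound* $s$ if it schedules every task system with $\ell_L,\ell_H\le1/s$. This is the customary comparison [4], [9] with a clairvoyant scheduler that serves only $HC$ jobs in runs containing an overrun.

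## III. Schedulability Tests

### A. Existing tests

The load-based tests of [5], [9] summarize the curves by their loads. The test of [10] examines the interval after the switch, and that of [2] examines an interval containing the switch. We keep the joint view of [2]. The additional fact we exploit is that a job can delay an $HC$ job before the switch only if its *tightened* deadline is no later. This lets us remove the switch instant from the test altogether.

### B. New schedulability test

Our test is the *demand criterion*
$$\alpha(x)+\beta(y)\le\max\{x,\;y-\delta(y)\}\qquad\text{for all }x,y\ge0. \tag{DC}$$
Either the $LC$ work due within $x$ can wait for the $HC$ work due within $y$, or that $HC$ work can wait and still overrun. These alternatives parallel the two ways in which OCBP selects a lowest-priority job [4].

Necessity follows from the two-job adversary of [4].

**Lemma 1.** *If a demand triple violates (DC), then some conforming set of at most two jobs, released together, is scheduled by no online algorithm.*

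*Proof.* Let $(x,y)$ be a violation. At time $0$ release an $LC$ job with deadline $x$ and WCET $\alpha(x)$. Also release an $HC$ job with deadline $y$ and WCETs $\beta(y)$ and $\beta(y)+\delta(y)$. Omit a job whose WCETs are zero. This set conforms, and if a job is omitted then the other is infeasible by itself.

Otherwise, consider the run in which both jobs need their $LC$ WCETs. A correct algorithm finishes the $LC$ job by time $x$. When it does, the $HC$ job has received at most $x-\alpha(x)<\beta(y)$. The algorithm therefore acts identically up to that point when the $HC$ job needs $\beta(y)+\delta(y)$. That job then finishes no earlier than $\alpha(x)+\beta(y)+\delta(y)>y$. ∎

For sufficiency we first describe what a deadline miss implies. Define
$$J[a,b]=\{j: r_j\ge a,\ v_j\le b\},\qquad H[a,b]=\{j\text{ is }HC: r_j\ge a,\ d_j\le b\}.$$

Call an instant *clear* for a set $\mathcal K$ of jobs if every job of $\mathcal K$ released strictly earlier has finished. For every $t$ there is a last clear instant $a\le t$. Throughout $(a,t]$ some job of $\mathcal K$ is pending, and every such job was released at or after $a$. As in the analysis of EDF-VD [8], we single out the earliest-released job that is carried over the switch.

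**Lemma 2.** *If EDF with a tightening map $V$ has an incorrect run, then one of the following holds.*

*(a) $C^L(J[a,b])>b-a$ for some $a\le b$.*

*(b) There are $t_0\le r<t_2$ such that, with $b=r+V(t_2-r)$,*
$$C^L\big(J[t_0,b]\cup H[r,t_2]\big)+\Delta\big(H[r,t_2]\big)>t_2-t_0. \tag{1}$$

*Proof.* *Case 1: an $LC$ deadline up to $t_1$, or an $HC$ deadline before $t_1$, is missed.* At time $v_j$ the job $j$ concerned is unfinished and has received less than $C_j^L$. Let $a\le v_j$ be the last instant that is clear for the jobs with tightened deadline at most $v_j$. During $[a,v_j]$ the processor continuously runs jobs of $J[a,v_j]$, each for at most its $LC$ WCET. This set contains $j$, so (a) holds.

Otherwise an $HC$ deadline $t_2\ge t_1$ is missed. Let $\mathcal K$ be the set of $HC$ jobs due by $t_2$, and let $a<t_2$ be its last clear instant up to $t_2$.

*Case 2: $a\ge t_1$.* The processor runs jobs of $H[a,t_2]$ throughout $[a,t_2]$ without finishing them all. So (b) holds with $t_0=r=a$.

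*Case 3: $a<t_1$.* The processor runs jobs of $\mathcal K$ throughout $[t_1,t_2]$. Let $j$ be the earliest-released job of $\mathcal K$ that is unfinished at $t_1$, and put $r=r_j<t_1$. All jobs running in $[t_1,t_2]$ belong to $H[r,t_2]$, and so does the job that misses. Since $V$ is nondecreasing, $v_j\le b$.

Let $t_0\le r$ be the last instant that is clear for the jobs with tightened deadline at most $b$. One of these jobs is pending throughout $(t_0,r]$, and $j$ is pending throughout $[r,t_1]$. Hence the processor continuously runs jobs of $J[t_0,b]$ during $[t_0,t_1]$.

Within $[t_0,t_2]$, a job outside $H[r,t_2]$ runs only before the switch, so it receives at most its $LC$ WCET. A job in $H[r,t_2]$ receives at most its $HC$ WCET, and the job that misses receives less. This gives (1). ∎

We now choose the deadlines. Each should leave room for the overrun demand, and the order of relative deadlines should be preserved. The largest function with both properties is
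$$V(y)=\inf_{z\ge y}\big(z-\delta(z)\big). \tag{2}$$
Write $g(y)=y-V(y)$ for the amount of tightening. The proof depends on $g$ being monotone as well.

**Lemma 3.** *Suppose (DC) holds.*

*(i) $V$ and $g$ are nondecreasing, $V\ge\beta$, and $g\ge\delta$. In particular, $V$ is a tightening map.*

*(ii) If $V(y)\le x$, then $\alpha(x)+\beta(y)\le x$.*

*Proof.* The function $V$ is nondecreasing by its definition. Also $g(y)=\sup_{u\ge0}(\delta(y+u)-u)$, which is nondecreasing in $y$ and at least $\delta(y)$.

If $\beta(z)>0$, then (DC) at $(0,z)$ gives $\beta(z)\le z-\delta(z)$. If $\beta(z)=0$, the same inequality holds because $\delta(z)=0$. Taking the infimum over $z\ge y$ gives $V(y)\ge\beta(y)$.

For (ii), let $\varepsilon>0$ and pick $z\ge y$ with $z-\delta(z)\le x+\varepsilon$. By (DC), $\alpha(x)+\beta(y)\le\alpha(x)+\beta(z)\le x+\varepsilon$. ∎

**Theorem 1.** *Let $(\alpha,\beta,\delta)$ be a demand triple. If (DC) holds, then EDF with the map (2) schedules every conforming job set. If (DC) fails, then some conforming job set is scheduled by no online algorithm.*

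*Proof.* The second statement is Lemma 1. For the first, we exclude both outcomes of Lemma 2.

For $a\le b$, let $J^*[a,b]$ consist of the jobs released at or after $a$ that are either $LC$ with $d_j\le b$, or $HC$ with $V(d_j-a)\le b-a$. Take a finite subset. Let $y$ be the largest value of $d_j-a$ among its $HC$ jobs, or $0$ if it has none. By conformance and Lemma 3(ii), its $LC$ WCETs sum to at most $\alpha(b-a)+\beta(y)\le b-a$. Hence
$$C^L(J^*[a,b])\le b-a. \tag{3}$$

Because $g$ is nondecreasing, an $HC$ job $j\in J[a,b]$ satisfies
$$V(d_j-a)=d_j-a-g(d_j-a)\le d_j-a-g(d_j-r_j)=v_j-a\le b-a.$$
So $J[a,b]\subseteq J^*[a,b]$, and (3) excludes outcome (a).

In outcome (b) we have $b=t_2-g(t_2-r)$. Every $j\in H[r,t_2]$ satisfies
$$V(d_j-t_0)\le V(t_2-t_0)=t_2-t_0-g(t_2-t_0)\le b-t_0.$$
Thus both sets in the union in (1) lie in $J^*[t_0,b]$. The left side of (1) is then at most
$$(b-t_0)+\delta(t_2-r)\le(b-t_0)+g(t_2-r)=t_2-t_0.$$
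This excludes (b). ∎

### C. Test properties

Call a test for sporadic systems *sound* if each system it accepts is scheduled by some online algorithm. Call it *demand-monotone* if, whenever it accepts a system, it accepts every system whose three curves are pointwise no larger. The load-based tests of [5], [9] and the demand test for worst-case reservations have both properties.

**Corollary 1.** *(DC) is a sound demand-monotone test for sporadic tasks with arbitrary deadlines. It accepts every system that any sound demand-monotone test accepts.*

*Proof.* Soundness follows from Theorem 1, and monotonicity is immediate.

Suppose a system violates (DC) at $(x,y)$, and let $z=\max\{x,y\}$. Turn the jobs of Lemma 1 into tasks with a common period $T\ge\max\{z,\max_i n_i(z)T_i\}$. For every integer $k\ge0$ we have $n_i(x+kT)\ge(k+1)n_i(x)$, and likewise for $y$. So the curves of the new system are no larger than those of the original. A sound test rejects the new system, and a demand-monotone one must then reject the original. ∎

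The corollary does not cover tests that exploit individual task parameters, such as those of [2], [10]. We do not claim to dominate them.

**Example 1.** Let $\tau_1=(100,3,LC,\{2,2\})$, $\tau_2=(100,5,HC,\{1,3\})$ and $\tau_3=(100,5,HC,\{1,1\})$. This system violates (DC) at $(3,5)$, yet it passes the test of [10] with $D_2^L=1$ and $D_3^L=5$. Merging $\tau_2$ and $\tau_3$ into one task leaves all three curves unchanged, and by Lemma 1 no online algorithm schedules the result.

**Test complexity.** Let $U_\alpha,U_\beta,U_\delta$ be the utilizations corresponding to the three curves. Assume $U_\alpha<1$ and $U_\beta+U_\delta<1$, and put
$$\Gamma=(1-U_\alpha)(1-U_\beta-U_\delta)-U_\alpha U_\beta,\qquad C_\Sigma=\sum_iC_i^H.$$
Since $n_i(t)\le t/T_i+1$, every violation of (DC) satisfies
$$(1-U_\alpha)x<U_\beta y+C_\Sigma,\qquad (1-U_\beta-U_\delta)y<U_\alpha x+C_\Sigma. \tag{4}$$
Eliminating each variable in turn gives $\Gamma x<C_\Sigma$ and $\Gamma y<C_\Sigma$. So for $\Gamma>0$ only the range $x,y<C_\Sigma/\Gamma$ needs checking.

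If $\Gamma<0$, then (4) has a positive solution with $C_\Sigma$ replaced by $0$. Large multiples of this solution violate (DC), because each curve is within a constant of its linear part. Thus $\Gamma$ plays the role of $1-U$ in the classical test.

For implicit deadlines $n_i(t)\le t/T_i$, so $C_\Sigma$ can be replaced by $0$ in (4). Then (DC) is equivalent to $\Gamma\ge0$, which is the utilization test of EDF-VD [8].

## IV. Deadline Tightening Strategy

### A. Strategy

No search over deadlines is needed. For integer parameters and $\Gamma>0$, under the utilization assumptions above, the following procedure decides (DC) and evaluates (2).

**Algorithm 1.**

1. Set $N=\lceil(C_\Sigma+\max_iD_i)/\Gamma\rceil$ and tabulate $\alpha,\beta,\delta$ on $0,\dots,N$.
2. In one backward pass, compute $\mathrm{slack}(u)=\min_{u\le x\le N}(x-\alpha(x))$.
3. Return failure if some $y\le N$ has $\delta(y)>y$ or $\beta(y)>\mathrm{slack}(y-\delta(y))$.
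4. Otherwise return $D_i^L=\min_{D_i\le z\le N}(z-\delta(z))$ for each $HC$ task.

A failure in step 3 exhibits a violation of (DC). Conversely, a violation survives rounding $x$ and $y$ down and then replacing $x$ by $\max\{x,y-\delta(y)\}$. Every violation has $x,y<N$, so step 3 finds one if any exists. In step 4, a value $z>N$ cannot give the minimum, since $z-\delta(z)\ge\Gamma z-C_\Sigma>D_i$.

**Run-time complexity.** For $n$ tasks, Algorithm 1 uses $O(nN)$ arithmetic operations. This is pseudo-polynomial when $\Gamma$ is bounded below by a positive constant. The dispatcher is that of [2], [10], so its cost is unchanged.

### B. Speed-up bounds

The criterion contains the load condition that Li and Baruah obtained for OCBP [5]. The calculation below follows theirs.

**Theorem 2.** *Every sporadic system with $\ell_L^2+\ell_H\le1$ satisfies (DC). Hence EDF with the map (2) has speed-up bound $\varphi$ for arbitrary deadlines. No online algorithm has a smaller bound, even for constrained deadlines.*

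*Proof.* Suppose $(x,y)$ is a violation. Then $x<\alpha(x)+\beta(y)\le\ell_L\max\{x,y\}$. Since $\ell_L\le1$, this forces $x<\ell_Ly$. Therefore
$$y<\alpha(x)+\beta(y)+\delta(y)\le\ell_Lx+\ell_Hy\le(\ell_L^2+\ell_H)y\le y,$$
a contradiction. The speed-up bound follows from $\varphi^{-2}+\varphi^{-1}=1$.

The lower bound uses the instance of [4]. For $s<\varphi$, take the tasks $(\varphi,1,LC,\{1/s,1/s\})$ and $(\varphi,\varphi,HC,\{(\varphi-1)/s,\varphi/s\})$. Both loads equal $1/s$. The pair $(1,\varphi)$ violates (DC), and the jobs of Lemma 1 are jobs of these two tasks. ∎

If both loads are at most $\rho<1$, then
$$\Gamma\ge(1-U_\alpha)(1-\rho)-U_\alpha(\rho-U_\alpha)\ge\tfrac34-\rho.$$
For $\rho=1/\varphi$ this exceeds $1/8$. So Algorithm 1 is pseudo-polynomial on all integer systems covered by the speed-up guarantee.

For constrained deadlines, suitable deadlines can be computed with only $O(n^2)$ arithmetic operations.

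**Theorem 3.** *Every constrained-deadline system with $\ell_L,\ell_H\le1/\varphi$ is scheduled by EDF with*
$$D_i^L=D_i/\varphi^2+\beta(D_i)\qquad\text{for each }HC\text{ task}.$$

*Proof.* Let $\rho=1/\varphi$, so that $\rho^2+\rho=1$, and let $V(y)=\rho^2y+\beta(y)$. This is a tightening map, because it is nonnegative and nondecreasing and
$$y-V(y)=\rho y-\beta(y)\ge\delta(y). \tag{5}$$
For $x\ge0$, let $Y(x)$ be the largest of $x/\rho$ and the deadlines $D_i$ of $HC$ tasks with $D_i^L\le x$.

*Claim 1: $\alpha(x)+\beta(Y(x))\le x$.* If $Y(x)=x/\rho$, the sum is at most $\ell_LY(x)\le x$. Otherwise $Y(x)=D_i>x/\rho$ for a task with $D_i^L\le x$. Then $\beta(D_i)\le x-\rho^2D_i\le x-\rho x$, while $\alpha(x)\le\rho x$.

*Claim 2: an $HC$ task $\tau_i$ has at most $n_i(Y(x))$ jobs in $J[a,a+x]$.* Suppose it has $k\ge1$ such jobs, so that $D_i^L+(k-1)T_i\le x$. It suffices to show that $u=D_i+(k-1)T_i$ is at most $Y(x)$. For $k=1$ this holds by definition. For $k\ge2$, the constraint $D_i\le T_i$ gives $D_i\le u/2$. Hence
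$$x\ge u-(D_i-D_i^L)\ge u-\rho D_i\ge(1-\rho/2)u\ge\rho u.$$

The two claims exclude outcome (a) of Lemma 2. For outcome (b), put $x=b-t_0$ and $z=t_2-t_0$. The jobs of $\tau_i$ in $J[t_0,b]$ and those in $H[t_0,t_2]$ are both initial segments of its jobs released from $t_0$ on. So the left side of (1) is at most
$$\alpha(x)+\beta(\max\{Y(x),z\})+\delta(t_2-r).$$
If $z\le Y(x)$, Claim 1 and (5) bound this by $x+(t_2-b)=z$. If $z>Y(x)$, then $x<\rho z$, and it is at most $\rho x+\beta(z)+\delta(z)\le(\rho^2+\rho)z=z$. ∎

Both rules tighten different deadlines by different factors. The next result shows that this is necessary: the bound of [9] is tight for uniform scaling.

**Proposition 1.** *For every $s<1+\sqrt3/2$ there is a constrained-deadline system with $\ell_L,\ell_H\le1/s$ that EDF with $D_i^L=\xi D_i$ fails to schedule for every $\xi\in(0,1]$.*

*Proof.* Fix $s'$ with $s<s'<1+\sqrt3/2$. It suffices to find systems with loads at most $1+\varepsilon$, for arbitrarily small $\varepsilon$, that fail on a speed-$s'$ processor. Dividing their WCETs by $s'$ then gives the claim.

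For $\xi\in[1/2,1]$ and small $\eta>0$, form a group of three jobs:

- an $LC$ job with relative deadline $1$ and WCET $1-\eta$;
- an $HC$ job with relative deadline $1/\xi$ and both WCETs $1/\xi-1$, omitted if $\xi=1$;
- an $HC$ job with relative deadline $1$ and WCETs $\eta$ and $1$.

Release the first two at $0$ and the third at $1-\xi+\eta$. For all scaling factors in a neighborhood of $\xi$, the third job has the lowest priority. With full execution times it finishes no earlier than $(1+1/\xi-\eta)/s'$. For small $\eta$ this is after its deadline $2-\xi+\eta$, because $(1+1/\xi)/(2-\xi)\ge1+\sqrt3/2$.

By compactness, finitely many groups defeat all factors in $[1/2,1]$. One more group defeats all factors up to $1/2$. It has an $LC$ job with deadline and WCET $0.51$, released together with an $HC$ job with deadline $1$ and both WCETs $0.49$.

In each group and each behavior, the jobs with relative deadline at most $t$ need at most $t$ units. Scale the $k$-th group by $\Lambda^k$, and turn every job into a task of period $T$. For large $\Lambda$, and then large $T$, both loads are at most $1+\varepsilon$. As the tasks are sporadic, any one group can be released alone. ∎

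## V. Hardness of Exact Tests

By Example 1, individual task parameters carry more information than the curves. One might hope to refine the tests of [2], [10] until they use all of it. Without criticalities, an exact pseudo-polynomial test exists whenever utilization is bounded away from 1 [3]. We show that no such test exists here unless P = NP.

Fix a rational $\xi\in(0,1]$, let $\lambda=1/\xi$, and use $D_i^L=\xi D_i$ for $HC$ tasks. We reduce from Independent Set in graphs of maximum degree three, which is NP-complete [15]. An instance has vertices $1,\dots,\nu$, edges $1,\dots,m$ and a target $1\le k\le\nu$. By adding disjoint edges and raising $k$ accordingly, we may assume $m\ge10\lambda$.

The construction has two $HC$ jobs with nested windows. Each vertex is a task that can either place one extra job before the inner window or release a job at its start. The inner job stays unfinished long enough only if the tasks making the second choice cover every edge. A deadline is missed only if, in addition, at least $k$ tasks make the first choice.

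### A. Construction

Let $q_1<\dots<q_m=q$ be the first $m$ primes, and let $f_i=\prod_{e\ni i}q_e\le q^3$. Put $M=12m\nu q^3$, and let $h$ be the least integer with $h\ge3M$ and $\lambda h$ integral. Set $Q=10hq^4$ and $Z=mQ$. Since $q\ge29$, we have $M<h<10^{-6}Q$. Also $Q\le\lambda Q\le Z/10$.

Define *checkpoints* $p_1<\dots<p_{m+1}$ by
$$\theta_e=8m+2(e-1)+1/q_e,\qquad p_e=\lfloor\theta_eQ\rfloor+h\qquad(1\le e\le m),$$
$$\theta_{m+1}=10m,\qquad p_{m+1}=\theta_{m+1}Q+5h.$$

All tasks have implicit deadlines.

- *Vertex task $i$* is $LC$, with WCET $1$ and period $T_i=\lceil Q/f_i\rceil$. Write $E(t)=\sum_i\lceil t/T_i\rceil$, and note that $E(12Z)\le M$.
- *Edge task $e$* is $LC$, with period $p_e$ and WCET $s_e=(p_{e+1}-E(p_{e+1}))-(p_e-E(p_e))$. Write $S=\sum_es_e$.
- *Task $B$* is $HC$, with $D_B=24\lambda Z$ and $C_B^L=p_1+2-E(p_1)-S$.
- *Task $A$* is $HC$, with $D_A=D_B+\lambda(Q-2h)$ and $C_A^L=Q$.

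The second jobs of the edge tasks fill the gaps between checkpoints, much as in the extremal task sets of Liu and Layland [16]. Finally, put
$$W=2S+\sum_i(f_i-1)+E(p_{m+1})+k,$$
and choose integers $C_A^H,C_B^H$ that differ by at most one and sum to $D_A-W+1$.

All task parameters are integers bounded by a polynomial in $\nu$ and $m$. Telescoping gives
$$C_B^L+S+\sum_{e'<e}s_{e'}+E(p_e)=p_e+2\qquad(1\le e\le m+1). \tag{6}$$
Using $p_{m+1}-p_1=2Z-Q/2+4h$, we obtain the following estimates in turn:
$$8Z\le p_1<p_m\le10Z,\qquad s_e\ge1.4Q,\qquad 1.9Z\le S\le2Z,$$
$$0<C_B^L\le6.2Z,\qquad 2S+1\le W\le2S+M\le4.1Z,$$
$$C_A^H+C_B^H\le D_B-3.7Z,\qquad 9Z\le C_A^H,C_B^H\le D_B/2.$$

The $HC$ utilization $U_H$ therefore satisfies $U_H\le1-3.7Z/D_B\le1-\xi/7$. Before the switch, the total density with respect to tightened deadlines is at most $1/4+0.01+6.3/24<0.6$.

**Lemma 4.** *In $[0,12Z)$, tasks $A$ and $B$ release at most one job each, each edge task at most two, and the vertex tasks at most $M$ in total. The $LC$ WCETs of these jobs sum to less than $12Z$. Before the switch, every $LC$ job among them has priority over the $HC$ jobs among them.*

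*Proof.* The counts follow from the periods. The sum is at most $Q+6.2Z+4.1Z$. The $LC$ jobs are due before $22Z$, and the tightened $HC$ deadlines are at least $24Z$. ∎

For vertex $i$ and $j\ge0$, call $jT_i$ its $j$-th *early offset* and $(f_i+j)T_i-(Q-3h)$ its $j$-th *late offset*. Exactly $\lceil p_e/T_i\rceil$ early offsets lie below $p_e$. The primes ensure that a checkpoint distinguishes the two sequences only at the endpoints of its edge.

**Lemma 5.** *Let $i$ be a vertex and let $1\le e\le m+1$.*

*(i) No early or late offset lies in $[p_e-M,\,p_e+2]$.*

*(ii) If $e\le m$ and $i\in e$, there is one fewer late offset than early offset below $p_e$, and the last early offset below $p_e$ is at least $p_e-h$. In all other cases the two counts are equal.*

*Proof.* Offsets with $j>11mf_i$ exceed $11Z$ and are irrelevant. For the other $j$, the early offset lies in $jQ/f_i+[0,M]$ and the late offset lies in $jQ/f_i+3h+[0,M]$.

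If $j/f_i\ne\theta_e$, then $jQ/f_i$ differs from $\theta_eQ$ by at least $Q/q^4=10h$. Since $\theta_eQ<p_e\le\theta_eQ+5h$, both offsets lie outside the interval in (i), on the same side.

Now suppose $j/f_i=\theta_e$. If $e=m+1$, both offsets are below $p_e-M$. If $e\le m$, such a $j$ exists exactly when $q_e$ divides $f_i$, that is, when $i\in e$. The early offset then lies in $[p_e-h,\,p_e-M)$, and the late offset exceeds $p_e+2$. ∎

### B. Correctness of the reduction

**Lemma 6.** *If there is an independent set $I$ of size $k$, then some run is incorrect.*

*Proof.* Let $b=Q-3h$. Give every job its largest execution time, and release jobs as follows.

- Task $A$ releases at $0$, and task $B$ at $b$.
- Edge task $e$ releases at $b$ and $b+p_e$.
- A vertex $i\in I$ releases at $jT_i$ for $0\le j\le f_i-1$, and then at $b$ plus each late offset.
- A vertex $i\notin I$ releases at $jT_i$ for $0\le j\le f_i-2$, and then at $b$ plus each early offset.

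We have $(f_i-1)T_i\le Q-10h+M\le b-M$. So the pattern is legal, and the vertex jobs released before $b$ finish by $b$. The job of $A$ has received less than $C_A^L$ by then. The job of $B$ has the earlier tightened deadline, so it is the one that causes the switch.

Let $G(t)$ be $C_B^L$ plus the $LC$-task work released in $[b,b+t)$. By Lemma 4, all $LC$ jobs released before the switch are finished by then, so $G(t_1-b)=t_1-b$.

Each edge has at most one endpoint in $I$. Hence (6) and Lemma 5(ii) give $G(p_e)\ge p_e+1$ for all $e\le m+1$.

For $0<t\le p_{m+1}$, take the least $e$ with $t\le p_e$. Then $G(p_e)-G(t)$ counts the vertex releases in $[b+t,b+p_e)$. By Lemma 5(i) this count is zero if $t\ge p_e-M$, and it is at most $M$ otherwise. In both cases $G(t)>t$.

It follows that $t_1>b+p_{m+1}$, so the $LC$ tasks execute at least $W$ units before the switch. Both $HC$ jobs are due by $D_A$, but $W+C_A^H+C_B^H=D_A+1$. ∎

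**Lemma 7.** *If some run is incorrect, then there is an independent set of size at least $k$.*

*Proof.* The density bound and $U_H<1$ exclude Cases 1 and 2 in the proof of Lemma 2. So an $HC$ deadline $t_2\ge t_1$ is missed, and throughout $[t_1,t_2]$ the processor runs $HC$ jobs due by $t_2$.

Shift time so that $0$ is the last instant up to $t_1$ that is clear for all jobs, and ignore earlier jobs. The processor is busy throughout $[0,t_2]$, and $t_2\ge D_B$. Let $w$ be the work executed by $LC$ tasks in $[0,t_1]$. Lemma 4 gives $t_1<12Z$ and $w\le2S+M$.

*Step 1: the miss involves one job of each $HC$ task.* Suppose $t_2\ge2D_B$. Then every $HC$ job released by $t_1$ is due by $12Z+D_A\le t_2$. Hence $t_2\le w+U_Ht_2$, which contradicts $(1-U_H)t_2\ge7.4Z$. So $t_2<2D_B$, and only the first jobs $J_A,J_B$ of the two tasks can run by $t_2$ or miss at $t_2$.

Suppose one of them is absent, is due after $t_2$, or finishes by $t_1$. It then runs for at most its $LC$ WCET in $[0,t_2]$. This gives $t_2\le w+6.2Z+D_B/2<D_B$, a contradiction. So both are unfinished at $t_1$ and due by $t_2$.

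Let $r_A,r_B$ be their release times. Then $r_A+D_A\le t_2<w+C_A^H+C_B^H$, that is,
$$w>W-1+r_A. \tag{7}$$
In particular, $r_A\le M$ and $w>2S$. The edge tasks therefore execute more than $2S-M$ units. So each edge task releases two jobs before $t_1$, and each of these runs for more than $s_e-M>Q$. It follows that $t_1>8Z$.

*Step 2: locating the inner window.* Suppose $J_A$ has priority over $J_B$ before the switch. Then $r_B>r_A$, and $J_B$ does not run before $t_1$. This gives $t_1\le w+C_A^L<8Z$, a contradiction. So $J_B$ has priority, which implies $r_B\le r_A+Q-2h$.

Let $b\in[0,r_B]$ be the last instant up to $r_B$ that is clear for the $LC$ jobs. Then $b+h<Q$. No edge job is released before $b$, since each runs for more than $Q$. Hence $t_1>b+p_m$.

During $[b,t_1]$ the processor runs only $J_B$ and $LC$ jobs released from $b$ on. At any instant before $t_1$, job $J_B$ has received less than $C_B^L$. Let $G(t)$ be $C_B^L$ plus the WCETs of the $LC$ jobs released in $[b,b+t)$. Then
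$$t<G(t)\qquad\text{for }0<t<t_1-b. \tag{8}$$

*Step 3: the independent set.* Let $I$ be the set of vertices with no release in $[b,b+h]$. Apply (8) at $t=p_e$ for an edge $e$. The edge tasks contribute at most $S+\sum_{e'<e}s_{e'}$. By (6), more than $E(p_e)-2$ vertex jobs are released in $[b,b+p_e)$.

So at most one vertex falls short of its maximum count $\lceil p_e/T_i\rceil$, and some endpoint $i$ of $e$ attains it. By Lemma 5(ii), the first of these releases is no later than $b+h$. Thus $i\notin I$, and $I$ is independent.

*Step 4: its size.* Lemma 5(i) gives $E(p_{m+1}+2)=E(p_{m+1})$. If $t_1-b>p_{m+1}+2$, then (6) yields $G(p_{m+1}+2)\le p_{m+1}+2$, contradicting (8). Hence at most $E(p_{m+1})$ vertex jobs are released in $[b,t_1)$.

Since $b+h<Q\le f_iT_i$, vertex $i$ releases at most $f_i$ jobs in $[0,b+h]$. If $i\notin I$, at most $f_i-1$ of them precede $b$. Therefore
$$w\le2S+\sum_i(f_i-1)+|I|+E(p_{m+1})=W-k+|I|.$$
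With (7), this gives $|I|\ge k$. ∎

**Theorem 4.** *For every fixed rational $\xi\in(0,1]$, it is strongly coNP-hard to decide whether EDF with $HC$ deadlines $D_i^L=\xi D_i$ schedules a dual-criticality sporadic system. This holds even for implicit deadlines, two $HC$ tasks, and utilization at most $1-\xi/7$ in each behavior.*

*Proof.* By Lemmas 6 and 7, the constructed system is scheduled exactly when the graph has no independent set of size $k$. It meets the stated restrictions, is computable in polynomial time, and has polynomially bounded parameters. ∎

Lemma 6 uses integer times and Lemma 7 allows real ones, so the theorem holds in both discrete and continuous time. It applies to any test that takes the tightened deadlines as input, as those of [2], [10] do. It does not settle the special case in which $\xi$ is the factor $U_\beta/(1-U_\alpha)$ used in [8].

## VI. Conclusions

When a dual-criticality workload on one processor is described by its three demand curves, the criterion (DC) decides whether online scheduling can be guaranteed. Static deadline tightening is then as powerful as any online algorithm. For sporadic tasks with arbitrary deadlines it attains the optimal speed-up bound $\varphi$ with the existing EDF dispatcher. Tests that use individual task parameters can accept further systems, but unless P = NP they cannot be both exact for all given deadlines and pseudo-polynomial.

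We have not evaluated average-case performance. For constrained deadlines, one can run Algorithm 1 where it applies and fall back to ECDF otherwise. This combination accepts everything ECDF accepts and has speed-up bound $\varphi$. We do not know whether a comparable criterion exists for three or more criticality levels.
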